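# Strong solutions to attractive beta-Jacobi and Keller–Segel particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the beta-Jacobi system of $n$ particles when $\beta<0$. The particles then attract each other, they collide in pairs and in triples, and the equation has to be read through Itô's formula for symmetric polynomials. A global solution exists exactly when Selberg's integral converges, and it is then unique in law. Our main result concerns $-1/6\le\beta<0$, edge parameters at least $5/6$, and distinct initial positions in $(0,1)$. The solution is then strong and pathwise unique through all double and triple collisions, until four particles meet or two particles meet at an edge. For $n\ge4$, this covers all the parameters for which these last two events never occur. The method also applies to ranked Keller–Segel particles on the line, whose critical sensitivity is $\chi=1$: from distinct initial positions, they have a global pathwise unique strong solution when $n\ge9$ and $\chi\le1-2/(n-1)$.

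## 1 Introduction

Let $n\ge2$, $a,b\in\mathbb R$, $\beta<0$, and let $B$ be a standard Brownian motion in $\mathbb R^n$. We consider the system

$$
d\lambda^i_t=2\sqrt{\lambda^i_t(1-\lambda^i_t)}\,dB^i_t+\Big[a-(a+b)\lambda^i_t+2\beta\sum_{j\ne i}\frac{\lambda^i_t(1-\lambda^i_t)}{\lambda^i_t-\lambda^j_t}\Big]dt, \tag{J}
$$

$$
0<\lambda^1_t<\dots<\lambda^n_t<1\quad\text{for almost every }t. \tag{1}
$$

With $a=\beta(p-n+1)$ and $b=\beta(q-n+1)$, this is the beta-Jacobi system that Kahn [Ka] studied for $\beta>0$. We treat at the same time its counterpart on the line,

$$
dX^i_t=dB^i_t-\frac{\chi}{n}\sum_{j\ne i}\frac{dt}{X^i_t-X^j_t},\qquad X^1_t<\dots<X^n_t\ \text{ for almost every }t, \tag{KS}
$$

where $\chi>0$. This is Dyson's Brownian motion with $\beta=-2\chi/n$. It is also the particle version of the one-dimensional Keller–Segel equation with logarithmic kernel [CPS], whose critical sensitivity is $\chi=1$. In both systems, $B^i$ drives the $i$-th particle from the left.

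The equations cannot be integrated literally. For two particles in (KS), the gap is a multiple of a Bessel process of dimension $1+\beta<1$, and its inverse is not integrable in time. However, the singularity cancels on symmetric functions. If $f$ is a symmetric polynomial, then so is

$$
\mathcal Lf=\sum_i\Big[2\lambda^i(1-\lambda^i)\partial_i^2f+(a-(a+b)\lambda^i)\partial_if\Big]+2\beta\sum_{i<j}\frac{\lambda^i(1-\lambda^i)\partial_if-\lambda^j(1-\lambda^j)\partial_jf}{\lambda^i-\lambda^j}.
$$

A *solution to (J) up to a stopping time $\mathcal T$* is a continuous adapted process $\Lambda$ with ordered coordinates in $[0,1]$, which satisfies (1) before $\mathcal T$ and

$$
f(\Lambda_t)=f(\Lambda_0)+\sum_i\int_0^t2\sqrt{\lambda^i_s(1-\lambda^i_s)}\,\partial_if(\Lambda_s)\,dB^i_s+\int_0^t\mathcal Lf(\Lambda_s)\,ds,\qquad t\le\mathcal T, \tag{2}
$$

for every symmetric polynomial $f$. It is kept constant after $\mathcal T$, and is called *global* if $\mathcal T=\infty$. Solutions to (KS) are defined in the same way. Away from collisions and edges, (2) is equivalent to the original equation, because symmetric polynomials provide local coordinates. For two particles, it is the usual definition of a Bessel process through its square.

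The difficult question is pathwise uniqueness. When $\beta>0$, the interaction brings two solutions closer together. When $\beta<0$, it drives them apart, at a rate proportional to the inverse square of the smallest gap. An isolated double collision can be handled by squaring the gap. But triple collisions also occur, however small $|\beta|$ is, and there squaring one gap does not remove the singularities of the other two.

Theorems 2.1 and 2.2 show that, for $\beta\ge-1/6$ (and $a\wedge b\ge5/6$ in (J)), a solution started from distinct interior positions remains a function of $B$ through these collisions. Proposition 2.3 determines when larger collisions occur. Proposition 2.4 characterizes global weak solvability of (J) and gives its stationary law.

The proof of the theorems uses the fact that a collision destroys the component of an infinitesimal perturbation which is normal to the wall being hit. Near a triple collision the process moves between two walls, and no nonzero perturbation of the relative positions is tangent to both. We show that this loss outweighs the expansion caused by the attraction. Its quantitative form is a Hardy inequality for fields of symmetric matrices in a wedge of angle $\pi/3$ (Lemma 4.2).

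The rest of this introduction discusses earlier work. Section 2 contains the statements, Section 3 the weak theory, and Section 4 the proofs of Proposition 2.3 and of the two theorems. The classical results we use are collected in Section 5.

As in [De, Ka], we write (J) in the variables $X^i=\arcsin\sqrt{\lambda^i}$. Put $\kappa=-\beta/2$. Both systems then take the gradient form $dX=dB-\nabla V(X)\,dt$ in a convex domain $D$, with $\mathcal L=\frac12\Delta-\nabla V\cdot\nabla$. For (J), $D=\{0<x^1<\dots<x^n<\pi/2\}$ and

$$
V(x)=\kappa\sum_{i<j}\log|\sin^2x^j-\sin^2x^i|+\frac{1-a}2\sum_i\log|\sin x^i|+\frac{1-b}2\sum_i\log|\cos x^i|.
$$

For (KS), $D=\{x^1<\dots<x^n\}$ and $V(x)=\kappa\sum_{i<j}\log|x^j-x^i|$.

**Link with repulsive systems.** When $V$ is convex, strong solutions were constructed by Cépa and Lépingle [CL] on the line and by Demni [De] in the Jacobi case. Graczyk and Małecki [GM] treated general non-colliding systems, and we borrow from them the use of symmetric polynomials. Jourdain and Kahn [JK] and Kahn [Ka] reached $0<\beta<1$ with attracting edges, up to the first multiple collision at an edge. Małecki [Ma] has since continued beta-Wishart particles through such collisions; see also [LMS]. All these uniqueness results concern repulsive interactions.

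**Link with planar Keller–Segel particles.** In the plane, weak solutions and their collisions were studied in [FJ, CP, FT]. We follow [FJ, FT] in attaching a Bessel dimension to each cluster of particles. Tardy [Ta] recently proved existence and uniqueness in law up to blow-up, and suggested that his method should apply to Dyson-type models. Van Meurs and Tardy [MT] obtained strong solutions for signed Coulomb particles which are removed when they collide. We know of no earlier proof of pathwise uniqueness through triple collisions for (J) or (KS) with $\beta<0$.

**Link with other works.** Our weak theory uses standard arguments for polynomial diffusions, as in [FL]. The idea of bounding moments of the derivative of a stochastic flow by parabolic estimates comes from the theory of critical drifts; see [BFGM, Kr], and [KM] for drifts satisfying a Hardy-type bound. Those results require at least a locally square-integrable drift, whereas $\nabla V$ is not locally integrable. For a single wall, our second-moment method works above the Bessel dimension $2\sqrt2-2$. The same constant appears in DeBlassie's work [DB] on degenerate diffusions in smooth domains.

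## 2 Results

A *cluster* of a configuration is a maximal set of particles at the same position, containing at least two particles unless that position is an edge ($\lambda=0$ or $\lambda=1$). The *index* of a cluster of $m$ particles is

$$
(m-1)\Big(1+\frac{m\beta}2\Big)\ \text{ away from the edges},\qquad m\big(a+(m-1)\beta\big)\ \text{ at }0,\qquad m\big(b+(m-1)\beta\big)\ \text{ at }1. \tag{3}
$$

Only the first case arises in (KS). A cluster is *large* if it has at least four particles, or at least two particles and lies at an edge. Let $Z$ be the closed set of configurations with a large cluster. The *collapse time* $\zeta$ is the hitting time of $Z$.

**Theorem 2.1.** *Assume that*

$$
-\tfrac16\le\beta<0,\qquad a\wedge b\ge\tfrac56, \tag{H}
$$

*and let $0<\lambda^1_0<\dots<\lambda^n_0<1$. Then (J) has a strong solution up to $\zeta$, and this solution is pathwise unique. Moreover:*

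*(i) if $n\ge4$, then $\zeta=\infty$ a.s. if and only if*

$$
|\beta|\le\frac16\wedge\frac{2(n-3)}{n(n-1)}\qquad\text{and}\qquad a\wedge b\ge(1+|\beta|)\vee\Big(\frac2n+(n-1)|\beta|\Big); \tag{4}
$$

*(ii) if $n\ge3$, then with positive probability three particles meet before $\zeta$.*

**Theorem 2.2.** *Let $n\ge4$, $0<\chi\le n/12$ and $X^1_0<\dots<X^n_0$. Then (KS) has a strong solution up to $\zeta$, and this solution is pathwise unique. Moreover:*

*(i) if $\chi\le1-\frac2{n-1}$, then $\zeta=\infty$ a.s.;*

*(ii) otherwise $\zeta<\infty$ a.s., and more than $n/\chi-3$ particles meet at time $\zeta$.*

For $n\ge9$, the condition in (i) implies $\chi\le n/12$. Thus, for every subcritical $\chi$ and all large $n$, (KS) has a global pathwise unique strong solution. For $\chi\ge1$ and $n\ge12\chi$, the solution is strong until a cluster carrying the critical mass $1/\chi$, up to an error $3/n$, has formed.

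The criteria for collapse come from the next proposition. At an edge, the index (3) is the quantity $m\beta(p-n+m)$ found by Kahn [Ka] in the repulsive case.

**Proposition 2.3.** *Consider a solution to (J) or (KS) up to $\zeta$, started in $D$. Almost surely on $\{\zeta<\infty\}$, every large cluster present at time $\zeta$ has index less than $2$. Conversely, if some large cluster has index less than $2$, then $\mathbb P(\zeta<\infty)>0$.*

Weak solutions can be continued after a collapse, in exactly the range where the Jacobi ensemble is defined.

**Proposition 2.4.** *Let $\beta<0$ and $0\le\lambda^1_0\le\dots\le\lambda^n_0\le1$. The system (J) has a global weak solution if and only if*

$$
\beta>-\frac2n\qquad\text{and}\qquad a\wedge b>(n-1)|\beta|. \tag{5}
$$

*In that case the solution is unique in law, and $\Lambda_t$ converges in law to the unique stationary distribution*

$$
\pi(d\lambda)=\frac1{\mathcal Z}\prod_i(\lambda^i)^{\frac a2-1}(1-\lambda^i)^{\frac b2-1}\prod_{i<j}(\lambda^j-\lambda^i)^\beta\,\mathbf 1_{\{0<\lambda^1<\dots<\lambda^n<1\}}\,d\lambda .
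$$

**Remark 2.5.** For $n\ge4$, condition (4) says that all large clusters have index at least $2$, and it implies (H). So *every attractive beta-Jacobi process with at least four particles which starts in $D$ and a.s. never collapses is a strong solution*. We do not know whether the continuation after a collapse given by Proposition 2.4 is strong. The theorems also say nothing about initial configurations on $\partial D$, or about parameters outside (H).

## 3 Properties of the solutions

From now on we use the variables $X$ and treat both systems together. For (KS), assumption (H) means $\kappa=\chi/n\le1/12$.

Let $\Gamma$ be the group generated by the reflections in the walls of $D$. An *invariant function* is a smooth $\Gamma$-invariant function on $\mathbb R^n$. Its normal derivative vanishes on each reflection hyperplane. The quotient of this derivative by the signed distance to the hyperplane is therefore smooth, and is bounded in terms of the second derivatives. Hence $\mathcal Lf$ extends continuously to $\overline D$, and depends continuously on $f\in C^2_{\rm loc}$.

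Symmetric polynomials are $C^2_{\rm loc}$-dense among invariant functions. For (J), this follows from Fourier expansion, since the symmetric polynomials in $\sin^2x^i$ are the invariant trigonometric polynomials. So a solution satisfies

$$
df(X_t)=\nabla f(X_t)\cdot dB_t+\mathcal Lf(X_t)\,dt \tag{6}
$$

for every invariant $f$.

Fix $x_0\in\overline D$ and put $y=x-x_0$. To each cluster $I$ of $x_0$ we attach a subspace $E_I$ and a family of hyperplanes.

- Away from the edges, $E_I$ consists of the vectors supported on $I$ with zero sum. The hyperplanes are $y^i=y^j$, for $i\ne j$ in $I$.
- At an edge, $E_I$ consists of all vectors supported on $I$. The hyperplanes are $y^i=\pm y^j$ and $y^i=0$.

The spaces $E_I$ are mutually orthogonal. Let $E_0$ be the orthogonal complement of their sum, and $y_I$ the projection of $y$ on $E_I$. Let $A_I\subset E_I$ be the set of unit normals to these hyperplanes, oriented so that $\alpha\cdot y>0$ on $D$. Their reflections generate a finite group $\Gamma_0$, which acts irreducibly on each $E_I$. Near $x_0$,

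$$
V=V_0+U,\qquad V_0(y)=\sum_I\sum_{\alpha\in A_I}\kappa_\alpha\log|\alpha\cdot y|, \tag{7}
$$

where $U$ is smooth and $\Gamma_0$-invariant. Here $\kappa_\alpha=\kappa$, except for the hyperplanes $y^i=0$, where it is $(1-a)/2$ or $(1-b)/2$. The index (3) of $I$ equals

$$
d_I=\dim E_I-2\sum_{\alpha\in A_I}\kappa_\alpha .
$$

A smooth $\Gamma_0$-invariant function agrees near $x_0$ with an invariant function, so (6) applies to it locally.

The *tangent system* at $x_0$ is the system with potential $V_0$ and group $\Gamma_0$ in the cone $K=\{y:\alpha\cdot y>0\text{ for all }\alpha\}$. Its solutions are defined by (6) and by the requirement that they spend no time on $\partial K$. The description above, and the next lemma, apply to it as well.

**Lemma 3.1.** *Let $I$ be a cluster of $x_0$ with index $d$, let $\rho=|y_I|^2$, and let $O$ be a small enough ball centred at $x_0$. While it is in $O$, a solution up to $\mathcal T$ behaves as follows.*

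*(i) If $d>0$, it spends no time in $\{\rho=0\}$.*

*(ii) If $d\ge2$, it cannot reach $\{\rho=0\}$ from outside.*

*(iii) If $d<2$ and it starts close enough to $x_0$, then with probability at least $1/2$ it reaches $\{\rho=0\}$ or is stopped, in finite time and before leaving $O$.*

*(iv) If $d\le0$, it cannot leave $\{\rho=0\}$.*

*These properties hold for every continuous solution to the martingale problem for $\mathcal L$, without assuming (1).*

*Proof.* By invariance, the $E_I$-component of $\nabla U$ vanishes when $y_I=0$. So (7) gives, in $O$,

$$
|\mathcal L\rho-d|\le C\rho,\qquad |\nabla\rho|^2=4\rho .
$$

(i) Extend $\rho$ to a nonnegative invariant function with bounded Hessian, so that $|\nabla\rho|^2\le C\rho$ everywhere. By Lemma 5.2, $\mathbf 1_{\{\rho(X_t)=0\}}\mathcal L\rho(X_t)=0$ for almost every $t$. But $\mathcal L\rho=d>0$ on $O\cap\{\rho=0\}$.

(ii) We have $\mathcal L\log\rho\ge(d-2)/\rho-C\ge-C$. So $-\log\rho(X_t)-Ct$ is a local supermartingale, bounded below on bounded time intervals. It cannot tend to $+\infty$ in finite time.

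(iii) Choose $0<\gamma<1\wedge(1-d/2)$ and set $h=\rho^\gamma+|y|^2$. Then $\mathcal L\rho^\gamma\le\gamma\rho^{\gamma-1}(d+2\gamma-2+C\rho)$, and $\mathcal L|y|^2$ is bounded. Hence $\mathcal Lh\le-1$ on $O\cap\{\rho>0\}$ if $O$ is small. The process therefore leaves this set, or is stopped, in finite time. The probability that it leaves through $\partial O$ is at most $h(X_0)$ divided by the squared radius of $O$.

(iv) Here $\mathcal L\rho\le C\rho$, and Gronwall's lemma applies. ∎

We shall use (iii) together with the following observation. Inside $D$, the process is a Brownian motion with a smooth drift. From any point of $D$, it therefore has positive probability of entering a given nonempty open subset of $D$ before touching $\partial D$.

Next, let $e=(e_1,\dots,e_n)$ be the elementary symmetric polynomials (in $\sin^2x^i$ for (J)). For a tangent system, let $e$ be a basic family of invariant polynomials. The map $e$ is a homeomorphism of the closed domain onto a closed set, and its Jacobian matrix $\nabla e$ is invertible in the open domain. Put $M_t=e(X_t)-\int_0^t\mathcal Le(X_s)\,ds$. As a solution spends no time on the boundary,

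$$
B_t=\int_0^t\mathbf 1_D(X_s)\,\nabla e(X_s)^{-1}\,dM_s,\qquad t\le\mathcal T. \tag{8}
$$

The increments of $B$ after $\mathcal T$ are independent of the past. Thus, when $\mathcal T$ is a hitting time of $X$, the law of $X$ determines the joint law of $(X,B)$.

**Lemma 3.2.** *Consider (J) or a tangent system, and assume that all its indices are positive. From every point of the closed domain there is a global weak solution, and its law is unique.*

*Proof.* Suppose that an invariant function $f$ is maximal at $x_0$. Then $\nabla f(x_0)=0$. By irreducibility, the Hessian of $f$ at $x_0$ restricts to a scalar $h_I\le0$ on each $E_I$. By (7),

$$
\mathcal Lf(x_0)=\frac12\sum_Id_Ih_I+\frac12\operatorname{tr}_{E_0}\nabla^2f(x_0)\le0 .
$$

So $\mathcal L$ satisfies the positive maximum principle on the invariant functions with compact support in the closed domain. For (J), this class contains the constants. For a tangent system, the radial cutoffs $g(|y|^2/R^2)$ tend to $1$, and their images under $\mathcal L$ tend to $0$ uniformly. Theorem 5.1(i) gives a càdlàg solution $X$ to the martingale problem.

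For $f$ in this class and $|c|\le\|f\|_\infty$, we have $\mathcal L(f-c)^2\le C$ and $\mathcal L(f-c)^4\le C(f-c)^2$. Hence $\mathbb E|f(X_t)-f(X_s)|^4\le C|t-s|^2$, and $X$ is continuous. By Lemma 3.1(i) and a countable covering of each face, $X$ spends no time on the boundary. The martingales attached to $f$ and $g$ have bracket $\int\nabla f\cdot\nabla g\,dt$. So (8) defines a Brownian motion, by Lévy's theorem. The difference of the two sides of (6) is then a local martingale with zero bracket, and $X$ is a solution.

In both cases $\mathcal L$ maps invariant polynomials (in $\lambda$ for (J)) to invariant polynomials, without increasing the degree. For (J) the state space is compact. For a tangent system, $|y|^2$ is a squared Bessel process, so $X_t$ has Gaussian tails. The expectations of invariant polynomials therefore solve closed linear differential systems, and they determine the law of $X_t$. We conclude by Theorem 5.1(ii). ∎

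*Proof of Proposition 2.4.* Since $\beta<0$, condition (5) says that all the indices (3) are positive. Lemma 3.2 then gives existence and uniqueness.

Suppose instead that some index is nonpositive, and that a global solution exists. By (1), it visits $D$. By Lemma 3.1(iii) and the observation following that lemma, the corresponding cluster forms with positive probability. By Lemma 3.1(iv), it then persists for a positive time. This contradicts (1).

For symmetric polynomials $f,g$, integration by parts gives

$$
\int g\,\mathcal Lf\,d\pi=-2\sum_i\int\lambda^i(1-\lambda^i)\,\partial_if\,\partial_ig\,d\pi
$$

when $a,b,\beta$ are large and positive. Both sides are analytic in $(a,b,\beta)$ on the convex open set of Lemma 5.4, so the identity holds under (5). Thus, on each space of symmetric polynomials of bounded degree, $\mathcal L$ is self-adjoint and nonpositive in $L^2(\pi)$, and its kernel consists of the constants. It follows that $\pi$ is stationary and that $\mathbb Ef(\Lambda_t)=e^{t\mathcal L}f(\Lambda_0)\to\int f\,d\pi$, uniformly in $\Lambda_0$. ∎

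Under (H), a *chart* is a ball $O$ centred at a point $x_0\in\overline D\setminus Z$, so small that a neighbourhood of $\overline O$ avoids $Z$, meets only the hyperplanes through $x_0$, and satisfies (7). We write $\tau_O$ for the exit time from $O$.

**Lemma 3.3.** *Assume (H). For every chart $O$ and every starting point in $O\cap\overline D$, there is a weak solution up to $\tau_O$, and the joint law of $(X,B)$ is unique. From every point of $D$, there is a weak solution up to $\zeta$.*

*Proof.* The indices of the tangent system at the centre of $O$ belong to $\{1+\beta,\,2+3\beta,\,a,\,b\}$, so they are positive. By Lemma 3.2, Theorem 5.1(iii) and (8), the first assertion holds for the tangent system. The two drifts differ by $\nabla U$, which is bounded in $O$. Girsanov's theorem transfers the assertion to the original system.

Now cover $\overline D\setminus Z$ by a locally finite family of charts whose concentric balls of half the radius still cover. Concatenate local solutions, each time using a chart whose half-ball contains the current position. Suppose that the successive exit times have a finite limit. The path is bounded up to that limit, since in (KS) the process $|X|^2$ has constant drift and bracket $4\int|X|^2dt$. By (6), $e(X)$ converges at the limiting time, and hence so does $X$. The limit belongs to $Z$, since otherwise the displacements between successive exit times would stay bounded below. ∎

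## 4 Proof of Theorems 2.1 and 2.2

We first deal with the collapse criterion.

*Proof of Proposition 2.3.* Cover each face of $\overline D$ by countably many balls as in Lemma 3.1, centred on that face. If $X_\zeta$ has a large cluster $I$, then $X$ stays in one of the balls of its face from some rational time $s<\zeta$ until $\zeta$. The function $|y_I|^2$ is positive on $[s,\zeta)$ and vanishes at $\zeta$. By Lemma 3.1(ii), this has probability zero if $d_I\ge2$.

Conversely, let $x_0$ have a large cluster with index less than $2$. With positive probability, $X$ comes close to $x_0$ without leaving $D$. Lemma 3.1(iii) then gives $\mathbb P(\zeta<\infty)>0$. ∎

The theorems rest on the following local statement, which is proved at the end of this section.

**Lemma 4.1.** *Assume (H). For every chart $O$ and every $x\in O\cap D$, there is a solution up to $\tau_O$, started at $x$, which is adapted to the completed filtration of $B$.*

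*Proof of Theorems 2.1 and 2.2.* Let $x\in O\cap D$. The solution of Lemma 4.1 has the form $F(B)$, with $F$ measurable. By Lemma 3.3, every solution $(X,B)$ up to $\tau_O$ started at $x$ has the law of $(F(B),B)$, so $X=F(B)$ a.s. Pathwise uniqueness therefore holds in each chart, from starting points in $D$.

Let $X$ and $X'$ be two solutions up to their collapse times, with the same Brownian motion and the same starting point in $D$. Let $T=\inf\{t:X_t\ne X'_t\}$. On $\{T<\infty\}$ we have $X_T\notin Z$, so $X_T$ belongs to a chart $O$ of a fixed countable cover. The set $\{t:X_t\in D\}$ is open, contains $0$, and has full measure before $\zeta$. Hence there is a rational $s\le T$ such that $X_s=X'_s\in D$ and $X$ stays in $O$ during $[s,T]$. The two solutions then separate before leaving $O$. For fixed $s$ and $O$, this has probability zero, by conditioning on the past at time $s$ and using the previous paragraph. Thus $T=\infty$ a.s.

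By (6), $e(X)$ solves an ordinary SDE with locally bounded Borel coefficients, which we set equal to zero on $e(Z)$. Lemma 3.3 gives weak existence, so the solution is strong by Theorem 5.3.

Each expression in (3) is concave in $m$. For $n\ge4$, all large clusters therefore have index at least $2$ if and only if this holds for $m\in\{4,n\}$ away from the edges, and for $m\in\{2,n\}$ at the edges. These conditions are (4). Proposition 2.3 now gives assertion (i) of both theorems.

For Theorem 2.1(ii), apply Lemma 3.1(iii) in a chart whose centre has a single cluster, made of three particles. Its index is $2+3\beta<2$.

For Theorem 2.2(ii), the process $\sum_i(X^i-\frac1n\sum_jX^j)^2$ is, up to $\zeta$, a squared Bessel process of dimension $(n-1)(1-\chi)<2$. Such a process reaches zero a.s., so $\zeta<\infty$. By Proposition 2.3, the size $m\ge4$ of a large cluster at time $\zeta$ satisfies $(m-1)(1-m\kappa)<2$, that is,

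$$
\frac1\kappa<m+2+\frac6{m-3}.
$$

As $1/\kappa\ge12$, this forces $m\ge10$, and then $m>1/\kappa-3=n/\chi-3$. ∎

It remains to prove Lemma 4.1. Fix a chart $O$ and use the coordinates $y$ at its centre. Each $E_I$ is either a line, or a plane in which $K$ is a wedge of angle $\pi/3$. All the $\alpha\in A_I$ have the same coefficient $\kappa_I$, and (H) gives $\kappa_I\le1/12$. Set

$$
P_I=\prod_{\alpha\in A_I}(\alpha\cdot y),\qquad \Delta_I=P_I\ \text{ for a line},\qquad \Delta_I=\frac{P_I}{1+|y_I|^2}\ \text{ for a plane}.
$$

On $K$ we have

$$
\Delta_I\le\alpha\cdot y\qquad\text{for all }\alpha\in A_I. \tag{9}
$$

Since we only need a solution up to $\tau_O$, we may change $V$ outside $O$. We can thus assume that on the whole cone $K$,

$$
V=\sum_I\kappa_I\log\Delta_I+U,
$$

where $U$ is smooth, $\Gamma_0$-invariant, and equal to $|y|^2$ outside a compact set. From here on, "invariant" refers to $\Gamma_0$.

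We regularize by making the interaction repulsive where $\Delta_I$ is very small. Let $k_I$ be a smooth nondecreasing function, equal to $\kappa_I\wedge(-\frac12)$ on $(-\infty,-1]$ and to $\kappa_I$ on $[0,\infty)$. For $u\ge0$, define

$$
V_u=V+\sum_I\int_{\log\Delta_I+u}^\infty\big(\kappa_I-k_I(s)\big)\,ds,\qquad \mu_u=e^{-2V_u}\mathbf 1_K\,dy,\qquad \mathcal L_u=\tfrac12\Delta-\nabla V_u\cdot\nabla .
$$

Then $\mu_u\le\mu:=e^{-2V}\mathbf 1_K\,dy$, and $\mu$ is finite. With $k_I$ evaluated at $\log\Delta_I+u$, and using $k_I'\ge0$, we get

$$
\nabla V_u=\sum_Ik_I\nabla\log\Delta_I+\nabla U,\qquad \nabla^2V_u\ge-\sum_Ik_IN_I-C\,\mathrm{Id},\qquad N_I=\sum_{\alpha\in A_I}\frac{\alpha\alpha^{\mathsf T}}{(\alpha\cdot y)^2}. \tag{10}
$$

Constants do not depend on $u$ unless this is indicated. Matrices carry the Hilbert–Schmidt norm.

**Lemma 4.2 (Hardy inequality).** *There are $\eta,C>0$ such that, for every $u\ge0$ and every smooth field $S$ of symmetric $n\times n$ matrices with compact support in $K$,*

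$$
\int\Big(|\nabla S|^2+4\operatorname{tr}(S\,\nabla^2V_u\,S)\Big)d\mu_u\ \ge\ \eta\sum_\alpha\int\frac{(\alpha\cdot S\alpha)^2}{(\alpha\cdot y)^2}\,d\mu_u-C\int|S|^2\,d\mu_u .
$$

*Proof.* Let $\nabla_I$ be the gradient along $E_I$, so that $|\nabla S|^2\ge\sum_I|\nabla_IS|^2$. By (10), we may treat each $I$ separately. Write $k=k_I(\log\Delta_I+u)$. This is a bounded function of $y$, at most $1/12$.

Let $\Sigma$ be the block of $S$ on $E_I\times E_I$, and let $w_l\in E_I$ be the columns of its block on $E_I\times E_I^\perp$. Then

$$
|\nabla_IS|^2-4k\operatorname{tr}(SN_IS)\ge\Big[|\nabla_I\Sigma|^2-4k\operatorname{tr}(\Sigma N_I\Sigma)\Big]+2\sum_l\Big[|\nabla_Iw_l|^2-2k\,w_l\cdot N_Iw_l\Big]. \tag{11}
$$

We show that, up to errors bounded by $C\int|S|^2d\mu_u$, the brackets containing $w_l$ have nonnegative integrals, and the first bracket provides the terms $\alpha\in A_I$ of the statement.

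**The case of a line.** Put $s=\alpha\cdot y$. Then $\partial_sV_u=k/s+\partial_sU$, with $|\partial_sU|\le Cs$. Let $f$ be $\Sigma$ or one of the $w_l$. Expanding $(\partial_sf-\frac7{12}f/s)^2\ge0$ and integrating by parts gives

$$
\int(\partial_sf)^2d\mu_u\ge\int\Big(\frac{35}{144}+\frac76k\Big)\frac{f^2}{s^2}\,d\mu_u-C\int f^2d\mu_u .
$$

For $k\le1/12$, we have $\frac{35}{144}+\frac76k-4k\ge\frac1{144}$ and $\frac{35}{144}+\frac76k-2k>0$. This settles the case.

**The case of a plane.** Now $-\frac12\le k\le\frac1{12}$. Use polar coordinates $(R,\theta)$ on $E_I$, with $0<\theta<\pi/3$, so that the three numbers $\alpha\cdot y$ are $R\sin(\theta+j\pi/3)$, $j=0,1,2$. Put $z=\cot3\theta$, and denote $\partial_\theta$ by a prime. The identities $\sum_j\cot(\theta+j\pi/3)=3z$ and $\sum_j\cot^2(\theta+j\pi/3)=9z^2+6$ give, in the polar frame,

$$
R^2N_I=\begin{pmatrix}3&3z\\3z&9z^2+6\end{pmatrix}.
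$$

We discard the radial derivatives in (11) and multiply by $R^2$.

Write $F\simeq\tilde F$ when $|\int(F-\tilde F)R^{-2}d\mu_u|\le C\int|S|^2d\mu_u$. We have $V_u'=3kz+U'$. By invariance, $U'$ vanishes on both walls, and $\nabla_IU$ vanishes at $R=0$. As $U$ has a bounded Hessian, it follows that $|U''|\le CR^2$ and $|U'|\le CR^2\sin3\theta$. Integration by parts in $\theta$ therefore gives

$$
h'\simeq6kzh \tag{12}
$$

whenever $h$ is a quadratic form with constant coefficients in the polar components of $S$, or such a form multiplied by $z$. Taking $h=zf^2$ and using $z'=-3(1+z^2)$, we obtain, for each component $f$ and each constant $\gamma$,

$$
f'^2\simeq(f'-\gamma zf)^2+\big[3\gamma+\gamma(3+6k-\gamma)z^2\big]f^2. \tag{13}
$$

*The columns.* If $w_l$ has polar components $(p,q)$, the quantity to be bounded is

$$
(p'-q)^2+(q'+p)^2-2k\big[3p^2+6zpq+(9z^2+6)q^2\big].
$$

Apply (12) with $h=pq$, and (13) with $f=q$ and $\gamma=3$. The quantity is equivalent to

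$$
(p'-2q)^2+(q'-3zq)^2+(1-6k)p^2+(6-12k)q^2\ \ge\ 0 .
$$

*The block $\Sigma$.* Write $\Sigma=\begin{pmatrix}p&q\\q&r\end{pmatrix}$ in the polar frame. The quantity to be bounded is

$$
Q=(p'-2q)^2+2(q'+p-r)^2+(r'+2q)^2-4k\big[3p^2+6zq(p+r)+9(1+z^2)q^2+(9z^2+6)r^2\big].
$$

By (12),

$$
4q'(p-r)\simeq-4q(p'-r')+24kzq(p-r),\qquad 3qr'\simeq-3q'r+18kzqr .
$$

Hence

$$
\begin{aligned}
Q\simeq{}&(p'-4q)^2+2q'^2+r'^2+5qr'-3q'r-30kzqr\\
&+2(p-r)^2-12kp^2-\big[8+36k(1+z^2)\big]q^2-k(36z^2+24)r^2 .
\end{aligned}
$$

Apply (13) to $r$ with $\gamma_1=1.99$, and to $q$ with $\gamma_2=2.9$. Set $\hat r=r'-\gamma_1zr$ and $\hat q=q'-\gamma_2zq$, and use

$$
\hat r^2+5q\hat r\ge-\tfrac{25}4q^2,\qquad 2\hat q^2-3\hat qr\ge-\tfrac98r^2 .
$$

We find that $Q$ is equivalent to an expression which is at least

$$
\begin{aligned}
F_k={}&2(p-r)^2-12kp^2+\big(6\gamma_2-\tfrac{57}4-36k\big)q^2+\big(3\gamma_1-\tfrac98-24k\big)r^2+(5\gamma_1-3\gamma_2-30k)\,zqr\\
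&+\big[2\gamma_2(3+6k-\gamma_2)-36k\big]z^2q^2+\big[\gamma_1(3+6k-\gamma_1)-36k\big]z^2r^2 .
\end{aligned}
$$

This is affine in $k$, so it suffices to examine the two extreme values. All decimals below are exact:

$$
F_{1/12}=(p-2r)^2+0.15\,q^2+0.0049\,z^2r^2+\big[0.845\,r^2-1.25\,r(zq)+0.48\,(zq)^2\big],
$$

$$
F_{-1/2}=2(p-r)^2+6p^2+16.845\,r^2+1.18\,z^2q^2+\big[21.15\,q^2+16.25\,q(zr)+14.0399\,(zr)^2\big].
$$

Both brackets are positive definite, since $1.25^2=1.5625<1.6224=4\times0.845\times0.48$ and $16.25^2<4\times21\times14$. So there is $\eta_0>0$ such that

$$
F_k\ge\eta_0\big(p^2+q^2+(1+z^2)r^2\big)\qquad\text{for all }k\in[-\tfrac12,\tfrac1{12}].
$$

Finally, a normal $\alpha\in A_I$ has polar components $(\sin\vartheta,\cos\vartheta)$ with $\vartheta=\theta+j\pi/3$, and $\sin^{-2}\vartheta\le9(1+z^2)$. Therefore

$$
R^2\,\frac{(\alpha\cdot S\alpha)^2}{(\alpha\cdot y)^2}=\Big(p\sin\vartheta+2q\cos\vartheta+r\,\frac{\cos^2\vartheta}{\sin\vartheta}\Big)^2\le C\big(p^2+q^2+(1+z^2)r^2\big).
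$$

This completes the proof. ∎

Let $X^u$ be the strong solution to $dX^u=dB-\nabla V_u(X^u)\,dt$ in the open cone $K$, where the drift is smooth. Its derivative flow $J_{s,t}$ is defined by

$$
\partial_tJ_{s,t}=-\nabla^2V_u(X^u_t)\,J_{s,t},\qquad J_{s,s}=\mathrm{Id}.
$$

**Lemma 4.3.** *The process $X^u$ stays in $K$ for all time. For $T>0$ and each normal $\alpha$, the function $g_\alpha(t,y)=\mathbb E_y|J_{0,t}\alpha|^2$ satisfies*

$$
\int_0^T\!\!\int\frac{g_\alpha(t,y)^2}{(\alpha\cdot y)^2}\,\mu_u(dy)\,dt\le C_T,
$$

*where $C_T$ does not depend on $u$.*

*Proof.* Each $P_I$ is harmonic, and the spaces $E_I$ are orthogonal. Together with the invariance of $U$, this gives

$$
\mathcal L_u(-\log P_I)\le\big(\tfrac12+k_I\big)|\nabla\log P_I|^2+C,\qquad \mathcal L_u|y|^2\le C. \tag{14}
$$

Where $k_I>-\frac12$ we have $\Delta_I\ge e^{-u-1}$, so $\nabla\log P_I$ is bounded there, by (9). The function $|y|^2-\sum_I\log P_I$ thus has compact sublevel sets in $K$, and its image under $\mathcal L_u$ is bounded above by a constant depending on $u$. This proves the first assertion.

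Let $K'$ be a smooth domain with compact closure in $K$, and let $\phi\in C_c^\infty(K')$ with $0\le\phi\le1$. Let $G$ solve the linear parabolic system

$$
\partial_tG=\mathcal L_uG-\nabla^2V_u\,G-G\,\nabla^2V_u\ \text{ in }K',\qquad G=0\ \text{ on }\partial K',\qquad G_0=\phi\,\mathrm{Id}.
$$

Its coefficients are smooth on $\overline{K'}$. Itô's formula for $J_{0,s}^{\mathsf T}\,G_{t-s}(X^u_s)\,J_{0,s}$ shows that

$$
G_t(y)=\mathbb E_y\big[\phi(X^u_t)\,J_{0,t}^{\mathsf T}J_{0,t}\,\mathbf 1_{\{t<\tau_{K'}\}}\big].
$$

Lemma 4.2 extends by density to fields in $H^1_0(K')$. It gives

$$
\frac d{dt}\int|G|^2d\mu_u=-\int\Big(|\nabla G|^2+4\operatorname{tr}(G\,\nabla^2V_u\,G)\Big)d\mu_u\le-\eta\sum_\alpha\int\frac{(\alpha\cdot G\alpha)^2}{(\alpha\cdot y)^2}\,d\mu_u+C\int|G|^2d\mu_u .
$$

Since $\int|G_0|^2d\mu_u\le n\,\mu(K)$, Gronwall's lemma yields the desired bound with $\alpha\cdot G\alpha$ in place of $g_\alpha$. We conclude by monotone convergence as $K'\uparrow K$ and $\phi\uparrow1$. ∎

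*Proof of Lemma 4.1.* Start all the processes $X^u$ at the given point of $K$, with the same Brownian motion. We show that they converge as $u\to\infty$, by differentiating with respect to $u$.

**Step 1: the derivative in $u$.** Let $u$ range over a bounded interval. By (9) and (10), $\nabla^2V_u$ is bounded below on the convex set $K$, and the vector field

$$
\partial_u\nabla V_u=\sum_Ik_I'(\log\Delta_I+u)\,\nabla\log\Delta_I
$$

is bounded. By Gronwall's lemma, $|X^u_t-X^{u'}_t|\le C'|u-u'|$ a.s. for $t\le T$, with a deterministic $C'$ depending on the interval and on $T$.

For each fixed $u$, the path $X^u$ a.s. stays in a compact subset of $K$ during $[0,T]$. Moreover, $X^u-B$ solves an ordinary differential equation depending smoothly on $u$. Hence $u\mapsto X^u_t$ is locally Lipschitz and differentiable as a map into $L^1$, with derivative

$$
v^u_t=-\int_0^tJ_{s,t}\,(\partial_u\nabla V_u)(X^u_s)\,ds. \tag{15}
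$$

The vector $\nabla\log\Delta_I$ is a combination of the $\alpha\in A_I$ with coefficients bounded by $C/(\alpha\cdot y)$. In a plane, this follows from $y_I=\frac23\sum_{\alpha\in A_I}(\alpha\cdot y)\alpha$. So, for every matrix $J$,

$$
|J\,\partial_u\nabla V_u|\le C\sum_I\sum_{\alpha\in A_I}\mathbf 1_{\{\Delta_I\le e^{-u}\}}\frac{|J\alpha|}{\alpha\cdot y}. \tag{16}
$$

**Step 2: convergence.** Fix a closed ball in $K$ around the starting point. For all large $u$, we have $V_u=V$ near this ball, so the processes $X^u$ agree until their common exit time $\tau$. Fix $\varepsilon>0$ and let $\Omega_\varepsilon=\{\tau>\varepsilon\}$.

On $\Omega_\varepsilon$, the times $s\le\varepsilon$ do not contribute to (15). Also, the law of $X^u_\varepsilon$ restricted to $\Omega_\varepsilon$ has a bounded density, supported in the ball and independent of $u$. The gradient diffusion $X^u$ preserves $\mu_u$. Therefore

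$$
\mathbb P(\Omega_\varepsilon,\ X^u_s\in dy)\le C_\varepsilon\,\mu_u(dy)\qquad\text{for all }s\ge\varepsilon. \tag{17}
$$

Combine (15), (16) and (17) with the Markov property at time $s$. Then apply Hölder's inequality with exponents $4$ and $4/3$, and Lemma 4.3. For $t\le T$,

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\Omega_\varepsilon}|v^u_t|\big]&\le C_\varepsilon\sum_I\sum_{\alpha\in A_I}\int_0^T\!\!\int\mathbf 1_{\{\Delta_I\le e^{-u}\}}\frac{g_\alpha(s,y)^{1/2}}{\alpha\cdot y}\,\mu_u(dy)\,ds\\
&\le C_{\varepsilon,T}\sum_I\sum_{\alpha\in A_I}\Big(\int\mathbf 1_{\{\Delta_I\le e^{-u}\}}(\alpha\cdot y)^{-2/3}\,d\mu\Big)^{3/4}.
\end{aligned}
$$

The indicator is at most $e^{-u/12}\Delta_I^{-1/12}$, and $\int\Delta_I^{-1/12}(\alpha\cdot y)^{-2/3}d\mu$ is finite. Indeed, the integrand has a singularity of order at most $\frac1{12}+\frac16+\frac23<1$ on a wall, a singularity of order at most $3(\frac1{12}+\frac16)+\frac23<2$ at the vertex of a wedge, and Gaussian decay at infinity. Integrating in $u$, we obtain for all large $u$

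$$
\sup_{t\le T}\ \sup_{u'\ge u}\ \mathbb E\big[\mathbf 1_{\Omega_\varepsilon}|X^u_t-X^{u'}_t|\big]\le C_{\varepsilon,T}\,e^{-u/16}.
$$

Since $\mathbb P(\Omega_\varepsilon)\to1$ as $\varepsilon\to0$, the family $X^u$ is Cauchy in measure for $\mathbb P\otimes dt$ on $[0,T]$.

**Step 3: the limit is a solution.** Let $f$ be invariant with compact support. Then

$$
f(X^u_t)=f(X^u_0)+\int_0^t\nabla f(X^u_s)\cdot dB_s+\int_0^t\mathcal L_uf(X^u_s)\,ds .
$$

The functions $\mathcal L_uf$ are uniformly bounded. They equal $\mathcal Lf$ outside $\bigcup_I\{\Delta_I\le e^{-u}\}$, and by (17) the time spent in this set before $T$ tends to zero in probability. As $\nabla f$ and $\mathcal Lf$ are bounded and uniformly continuous, both integrals converge in probability, uniformly on $[0,T]$. The same is therefore true of $f(X^u)$.

By (14), the variables $\sup_{t\le T}|X^u_t|$ are tight. Taking for $f$ the components of $e$ multiplied by radial cutoffs, we see that $X^u$ converges in probability, locally uniformly in time, to a continuous process $X$ in $\overline K$. This process is adapted to the completed filtration of $B$ and satisfies (6). Up to $\tau_O$, the modified potential agrees with the original one, and Lemma 3.1(i) shows that $X$ spends no time on the boundary. The process stopped at $\tau_O$ is the required solution. ∎

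## 5 Appendix

The first statement gathers results from [EK, Chapter 4, Theorems 5.4, 3.8, 4.2 and 6.1].

**Theorem 5.1.** *Let $E$ be a closed subset of $\mathbb R^n$, and let $\mathcal A$ be a densely defined linear operator on $C_0(E)$.*

*(i) Suppose that $\mathcal Af(x)\le0$ whenever $f$ has a nonnegative maximum at $x$. Suppose also that, for some sequence $f_j$ in the domain, $f_j\to1$ and $\mathcal Af_j\to0$ boundedly and pointwise. Then the martingale problem for $\mathcal A$ has a càdlàg $E$-valued solution for every initial law.*

*(ii) If, for every initial law, any two solutions have the same one-dimensional marginals, then solutions are unique in law.*

*(iii) If the martingale problem is well posed, then so is the problem stopped at the exit time from an open set.*

The next lemma follows from [RY, Lemma IX.3.3] and Tanaka's formula.

**Lemma 5.2.** *Let $Y\ge0$ be a continuous semimartingale with drift $c_t\,dt$ and $d\langle Y\rangle_t\le CY_t\,dt$. Then the local time of $Y$ at zero vanishes, and a.s. $\mathbf 1_{\{Y_t=0\}}c_t=0$ for almost every $t$.*

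We use the Yamada–Watanabe theorem in the following form; see [RY, Theorem IX.1.7].

**Theorem 5.3.** *Consider an SDE with locally bounded Borel coefficients and a fixed starting point. If it has a weak solution and pathwise uniqueness holds, then it has a strong solution, and every solution is strong.*

The last statement gives the domain of convergence of Selberg's integral; see [FW].

**Lemma 5.4.** *The normalizing integral of $\pi$ in Proposition 2.4 is finite on the set*

$$
\big\{(a,b,\beta):\ a>0,\ \ b>0,\ \ \beta>-2/n,\ \ a+(n-1)\beta>0,\ \ b+(n-1)\beta>0\big\},
$$

*and infinite outside it.*
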